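\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\net}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Regulated State Synchronization of At Most Weakly Unstable Discrete-Time Agents under Unmeasured Input Delays with Any Known Bound: A Scale-Free Adaptive Protocol and the Limits of Linear Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider directed networks of identical, stabilizable and detectable discrete-time agents with eigenvalues in the closed unit disc. The input delays are constant, unknown and non-uniform, with a known bound $\bar\kappa$. The scale-free protocol of Liu et al.\ requires $\bar\kappa\omega_{\max}<\pi/2$, where $\omega_{\max}$ is the largest undamped frequency of the agents, and it requires every agent to measure its delayed input. We remove both requirements. For every $\bar\kappa$, a time-invariant adaptive protocol of fixed order achieves regulated state synchronization from all initial conditions, within any prescribed input bound, on every graph in which the exosystem reaches all agents. We then study linear protocols that are identical across agents and whose inputs and messages tend to zero. Without the delayed input, no such protocol tolerates one sample of unknown delay when $\omega_{\max}>0$, even if it is periodic. With the delayed input, a time-invariant one exists for $\bar\kappa\ge1$ except precisely when the number of inputs is odd and equals the geometric multiplicity of the eigenvalue $-1$.
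\end{abstract}

\section{Introduction}

A protocol for a multi-agent system (MAS) is called scale-free if it is designed from the agent model alone and works for all network sizes and all admissible graphs. The book \cite{book} surveys such designs. We are concerned with homogeneous networks of non-introspective agents. These agents share one model, and each observes only a weighted sum of output differences.

For higher-order agents with unknown non-uniform input delays, Zhang, Saberi and Stoorvogel \cite{zhang} gave low-gain protocols that use some information about the graph. Liu, Nojavanzadeh, D.~Saberi, A.~Saberi and Stoorvogel \cite{liu} dispensed with this information by letting the protocols exchange an additional variable. They proved that scale-free regulated state synchronization is achievable in discrete time if
\begin{equation}\label{old}
\bar\kappa\,\omega_{\max}<\pi/2 .
\end{equation}
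Here $\bar\kappa$ bounds the delays, and $\omega_{\max}$ is the largest $\omega\in[0,\pi]$ for which $e^{\jj\omega}$ is an eigenvalue of the agents (zero if there is none). See also the journal paper \cite{liuj}. The extension \cite{noj} allows large delays for introspective agents by reshaping them into a model that satisfies \eqref{old}.

The designs in \cite{liu,noj} have a second restriction. The protocol of agent $i$ is driven by the delayed input $u_i(k-\kappa_i)$, so the output of the unknown delay must be measured.

More is known for a single plant. Middleton and Miller \cite{mm} bounded the delay margin of linear time-invariant control in continuous time. For scalar discrete-time plants, Gaudette and Miller \cite{gm} identified unstable negative real poles as the obstruction to a nonzero margin. Linear periodic controllers can tolerate arbitrarily large bounded delays \cite{md}. All these controllers observe the output of their own plant, whereas a non-introspective agent observes a mixture of responses with different delays and unknown weights. The fragility of periodic agreement recently found in \cite{barkai} is caused by transmission delays, and is a different effect.

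Our results, for agents satisfying the standing assumption of \cite{liu}, are as follows.
\begin{itemize}
\item Neither \eqref{old} nor a measurement of the delayed input is needed. For every $\bar\kappa$ we construct a scale-free, time-invariant adaptive protocol, which also respects any given input bound (Theorem~\ref{th1}).
\item If $\omega_{\max}>0$ and $\bar\kappa\ge1$, the same problem cannot be solved by a linear time-invariant or linear periodic protocol, even with unbounded inputs (Theorem~\ref{th2}). As throughout, the agents run identical protocols, and inputs and messages must tend to zero.
\item In the linear class of \cite{liu}, where the delayed input is measured, \eqref{old} is replaced by a necessary and sufficient condition that is the same for all $\bar\kappa\ge1$. It holds whenever $-1$ is not an eigenvalue (Theorem~\ref{th3}).
\end{itemize}

\subsection*{Notations and definitions}

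We write $\jj=\sqrt{-1}$, $\|\cdot\|$ for the Euclidean norm and its induced norm, $\rho(\cdot)$ for the spectral radius, and $\otimes$ for the Kronecker product. A matrix is Schur stable if its spectral radius is less than one. For a signal $x$ we abbreviate $x(k)$ by $x$ and $x(k+1)$ by $x^+$. A symbol without its agent index stands for the stacked vector. The standard basis of $\R^{\bar\kappa+1}$ is $\e_0,\dots,\e_{\bar\kappa}$. The ring of proper real rational functions without poles in $|z|\ge1$ is denoted by $\mathcal R$.

A weighted graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. It has an edge from $j$ to $i$ when $a_{ij}>0$. We put $d_{in}(i)=\sum_ja_{ij}$ and $D_{in}=\diag\{d_{in}(i)\}$. The Laplacian matrix is $L=D_{in}-[a_{ij}]$.

\section{Problem Formulation}

The agents are
\begin{equation}\label{agent}
x_i^+=Ax_i+Bv_i,\qquad y_i=Cx_i,\qquad v_i(k)=u_i(k-\kappa_i),
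\end{equation}
for $i=1,\dots,N$, with $x_i\in\R^n$, $u_i\in\R^m$, $y_i\in\R^q$ and unknown constant delays $\kappa_i\in\{0,\dots,\bar\kappa\}$. Full-state coupling is the special case $C=I$.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, the pair $(C,A)$ is detectable, and $\rho(A)\le1$.
\end{assumption}

The exosystem is $x_r^+=Ax_r$, $y_r=Cx_r$, and we put $\tilde x_i=x_i-x_r$. A nonempty root set $\mathscr C$ of agents is connected to the exosystem. Let $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise.

\begin{definition}
The set $\mathbb G^N_{\mathscr C}$ consists of the weighted graphs on $N$ nodes in which every node can be reached from $\mathscr C$.
\end{definition}

Define
\[
M=(2I+D_{in})^{-1}(L+\diag\{\iota_i\}),\qquad \bar D=I-M,\qquad
\net{\xi}_i=\sum_{j=1}^NM_{ij}\xi_j .
\]
The matrix $\bar D$ is nonnegative. Its row sums are at most one, and less than one on $\mathscr C$. For a graph in $\mathbb G^N_{\mathscr C}$, all row sums of $\bar D^N$ are therefore less than one, so $\bar D$ is Schur stable.

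With the normalization used in the proofs of \cite{liu}, agent $i$ receives
\[
\bar\zeta_i=\frac{\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-y_r)}{2+d_{in}(i)}=\net{C\tilde x}_i,
\qquad \hat\zeta_i=\net{\xi}_i ,
\]
where $\xi_j$ is a message produced by agent $j$. A \emph{protocol} has a finite-dimensional state $x_{c,i}$ that determines $u_i$ and $\xi_i$. The state is updated from $x_{c,i}$, $\bar\zeta_i$, $\hat\zeta_i$ and, if the delayed input is measured, $v_i$. A \emph{linear} protocol has the form
\begin{equation}\label{lin}
x_{c,i}^+=A_cx_{c,i}+B_cv_i+C_c\bar\zeta_i+D_c\hat\zeta_i,\qquad
u_i=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i}.
\end{equation}
It is \emph{periodic} if its matrices depend periodically on $k$.

\begin{problem}\label{prob}
Given $(A,B,C)$ and $\bar\kappa$, find one protocol, to be run by all agents, such that
\[
\tilde x_i(k)\to0,\qquad u_i(k)\to0,\qquad \xi_i(k)\to0\qquad(i=1,\dots,N).
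\]
This must hold for every $N$ and $\mathscr C$, every graph in $\mathbb G^N_{\mathscr C}$, all delays in $\{0,\dots,\bar\kappa\}$, and all initial conditions of the agents, delay lines, protocols and exosystem.
\end{problem}

\begin{remark}
The formulation in \cite{liu} asks only for $\tilde x_i\to0$, but the protocols constructed there also have the other two properties. Since the initial protocol states are arbitrary, a time-invariant solution cannot rely on a common clock or on an experiment performed at start-up.
\end{remark}

\section{Protocol Design}

Under Assumption~\ref{ass}, fix $K$ and $F$ such that $A_K=A-BK$ and $A_F=A-FC$ are Schur stable. Both of our designs contain the observer
\begin{equation}\label{obs}
\begin{aligned}
\chi_i^+&=A\chi_i+B\hat v_i+A\eta_i,\\
\eta_i^+&=A\eta_i-A\net{\eta}_i+F\big(\bar\zeta_i-C\net{\chi}_i-C\eta_i\big),
\end{aligned}
\end{equation}
where $\hat v_i$ will be specified. For $\hat v_i=v_i$, this is the observer of \cite{liu}, in coordinates that avoid transmitting $v_i$.

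\begin{lemma}\label{lobs}
Suppose that sequences $x_i^\circ$ satisfy, for large $k$,
\[
(x_i^\circ)^+=Ax_i^\circ+B\hat v_i+d_i,\qquad \bar\zeta_i=C\net{x^\circ}_i+d_i',
\]
where $d_i,d_i'\to0$ for all $i$. Then $x_i^\circ-\chi_i\to0$ and $\eta_i\to0$.
\end{lemma}

\begin{proof}
With $e_i=x_i^\circ-\chi_i$ and $\bar e_i=\net{e}_i-\eta_i$, we have
\[
\bar e_i^+=A_F\bar e_i+\net{d}_i-Fd_i',\qquad
e^+=(\bar D\otimes A)e+(I\otimes A)\bar e+d .
\]
Both $A_F$ and $\bar D\otimes A$ are Schur stable, so $\bar e\to0$ and $e\to0$.
\end{proof}

\subsection{Unmeasured delayed input: an adaptive protocol}

Let $\bar u>0$ be the desired input bound. By a theorem of Yang, Sontag and Sussmann \cite{yss}, if $(A,B)$ is stabilizable and $\rho(A)\le1$, there is a map $f$ with $\|f\|\le\bar u/2$ such that all solutions of
\begin{equation}\label{bounded}
p^+=Ap+Bf(p)
\end{equation}
tend to zero. We redefine $f(p)=-Kp$ on an $A_K$-invariant ellipsoid around the origin on which $\|Kp\|\le\bar u/2$. Every solution enters this ellipsoid, so both properties are preserved. Put
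\[
c_0=\sum_{l\ge0}\|CA_F^lB\|,\qquad \gamma=\frac1{1+(\bar\kappa+1)c_0^2\bar u^2}.
\]

Agent $i$ stores its last $\bar\kappa$ commands. It runs the \emph{estimator}
\begin{equation}\label{est}
\begin{aligned}
\Psi_i^+&=A_F\Psi_i+B\begin{pmatrix}u_i(k)&\cdots&u_i(k-\bar\kappa)\end{pmatrix},\\
\varphi_i^+&=A_F\varphi_i+F\bar\zeta_i,\\
\theta_i^+&=\theta_i-\gamma(C\Psi_i)\T r_i,\qquad
r_i=\net{C\Psi\theta}_i-\bar\zeta_i+C\varphi_i,
\end{aligned}
\end{equation}
with $\Psi_i\in\R^{n\times(\bar\kappa+1)}$, $\varphi_i\in\R^n$ and $\theta_i\in\R^{\bar\kappa+1}$. A scalar state $\mu_i$ drives the \emph{selector}
\begin{equation}\label{sel}
\hat\kappa_i=\lfloor\mu_i\rfloor\bmod(\bar\kappa+1),\qquad
\mu_i^+=\mu_i+\min\big\{\tfrac12,\ \|C\Psi_i(\theta_i-\e_{\hat\kappa_i})\|^2\big\}.
\end{equation}
The observer \eqref{obs} is fed with $\hat v_i(k)=u_i(k-\hat\kappa_i)$, and the \emph{controller} is
\begin{equation}\label{ctrl}
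\begin{aligned}
p_i&=A^{\hat\kappa_i}\chi_i+\sum_{l=1}^{\hat\kappa_i}A^{l-1}Bu_i(k-l),\\
\bar p_i^+&=A_K\bar p_i+A^{\hat\kappa_i+1}\eta_i,\\
u_i&=f(p_i-\bar p_i)+f(\bar p_i).
\end{aligned}
\end{equation}
The message is $\xi_i=(\chi_i,\eta_i,C\Psi_i\theta_i)$.

\begin{remark}
The gradient law \cite{grc}, the cyclic search through candidate models \cite{mart,fu} and the predictor \cite{art} are classical. The difficulty here is that $r_i$ mixes the modelling error of agent $i$ with those of its neighbors, so it cannot by itself tell agent $i$ to change its model. The estimator separates these errors: we show that $C\Psi_i\theta_i$ asymptotically reproduces the agent's own filtered delayed input, without any excitation condition.
\end{remark}

\begin{theorem}\label{th1}
Consider agents \eqref{agent} satisfying Assumption~\ref{ass}, and let $\bar\kappa\ge0$ and $\bar u>0$ be arbitrary. The time-invariant protocol given by \eqref{obs} and \eqref{est}--\eqref{ctrl}, which does not use $v_i$, solves Problem~\ref{prob} with $\|u_i(k)\|\le\bar u$ for all $k\ge0$. Along each trajectory, every $\hat\kappa_i$ is eventually constant, all protocol states converge, and $\tilde x_i\to0$ exponentially.

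Conversely, Assumption~\ref{ass} is necessary for any protocol to solve Problem~\ref{prob} under this input bound.
\end{theorem}

The proof uses the following form of the diagonal stability of nonnegative Schur stable matrices.

\begin{lemma}\label{lweight}
For each graph in $\mathbb G^N_{\mathscr C}$ there are $\pi_i>0$ and $\alpha\in(0,1)$ such that the norm $\|b\|_\pi^2=\sum_i\pi_i\|b_i\|^2$ satisfies $\|(\bar D\otimes I)b\|_\pi\le\alpha\|b\|_\pi$.
\end{lemma}

\begin{proof}
Let $(\pi_1,\dots,\pi_N)=\mathbf 1\T\sum_{l\ge0}\bar D^l$. Then $\pi_j\ge1$ and $\sum_i\pi_i\bar D_{ij}=\pi_j-1$. Since the row sums of $\bar D$ are at most one, convexity gives
\[
\|(\bar D\otimes I)b\|_\pi^2\le\sum_{i,j}\pi_i\bar D_{ij}\|b_j\|^2
\le\Big(1-\frac1{\max_j\pi_j}\Big)\|b\|_\pi^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
The input bound follows from \eqref{ctrl}. We consider only $k\ge\bar\kappa$, so that the stored commands and the delay lines contain commands that were actually issued. Each column of $C\Psi_i$ has norm at most $c_0\bar u+o(1)$. Hence $\gamma\|C\Psi_i\|^2\le1$ for all large $k$.

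\textbf{Step 1: the local modelling errors are square summable.}
Put $b_i=C\Psi_i(\theta_i-\e_{\kappa_i})$ and $\psi_i=\Psi_i\e_{\kappa_i}$. We have
\[
\psi_i^+=A_F\psi_i+Bv_i,\qquad
\net{\tilde x}_i^+=A_F\net{\tilde x}_i+F\bar\zeta_i+B\net{v}_i .
\]
So $\net{\tilde x}_i-\varphi_i-\net{\psi}_i$ evolves autonomously under $A_F$, and
\[
\delta_i=C\big(\net{\tilde x}_i-\varphi_i-\net{\psi}_i\big)
\]
decays exponentially. By \eqref{est}, $r_i=\net{b}_i-\delta_i$. Equivalently, $b-r=(\bar D\otimes I)b+\delta$.

Let $V=\gamma^{-1}\sum_i\pi_i\|\theta_i-\e_{\kappa_i}\|^2$. For large $k$, Lemma~\ref{lweight} gives
\begin{align*}
V^+-V&=\sum_i\pi_i\big(-2b_i\T r_i+\gamma\|(C\Psi_i)\T r_i\|^2\big)\\
&\le\|b-r\|_\pi^2-\|b\|_\pi^2\\
&\le(\alpha\|b\|_\pi+\|\delta\|_\pi)^2-\|b\|_\pi^2\\
&\le-(1-\alpha)\|b\|_\pi^2+(1-\alpha)^{-1}\|\delta\|_\pi^2 .
\end{align*}
Summing over $k$ shows that every $\theta_i$ is bounded and that $\sum_k\|b_i(k)\|^2<\infty$.

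\textbf{Step 2: switching stops.}
The sequence $\mu_i$ is nondecreasing, with increments at most $1/2$. Suppose it is unbounded. For every large integer $l\equiv\kappa_i\pmod{\bar\kappa+1}$, it enters $[l,l+1)$ below $l+1/2$ and later leaves this interval. The increments made from within the interval thus sum to at least $1/2$. At those times $\hat\kappa_i=\kappa_i$, so each increment is at most $\|b_i(k)\|^2$. This contradicts Step~1.

Hence $\mu_i$ converges, $\hat\kappa_i$ is eventually constant, and $C\Psi_i(\theta_i-\e_{\hat\kappa_i})\to0$. From now on, $k$ is so large that no agent switches again.

\textbf{Step 3: the observer converges.}
Put $\Delta_i=\Psi_i(\e_{\kappa_i}-\e_{\hat\kappa_i})$. Steps 1 and 2 give $C\Delta_i\to0$, and \eqref{est} gives $\Delta_i^+=A_F\Delta_i+B(v_i-\hat v_i)$. Therefore $x_i^\circ=\tilde x_i-\Delta_i$ satisfies
\[
(x_i^\circ)^+=Ax_i^\circ+B\hat v_i+FC\Delta_i,\qquad
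\bar\zeta_i=C\net{x^\circ}_i+\net{C\Delta}_i .
\]
By Lemma~\ref{lobs}, $\tilde x_i-\Delta_i-\chi_i\to0$ and $\eta_i\to0$.

\textbf{Step 4: synchronization.}
Since $\eta_i\to0$, we have $\bar p_i\to0$, and so $f(\bar p_i)=-K\bar p_i$ for large $k$. From \eqref{obs} and \eqref{ctrl},
\[
p_i^+=Ap_i+Bu_i+A^{\hat\kappa_i+1}\eta_i .
\]
Subtracting the equation of $\bar p_i$ shows that $p_i-\bar p_i$ eventually satisfies \eqref{bounded} exactly. Thus $p_i\to0$ and $u_i\to0$. It follows that $\Psi_i\to0$, $\Delta_i\to0$ and
\[
\chi_i(k+\hat\kappa_i)=p_i(k)+\sum_{l=0}^{\hat\kappa_i-1}A^{\hat\kappa_i-l}\eta_i(k+l)\to0 .
\]
Step~3 now gives $\tilde x_i\to0$. Since $\theta_i$ is bounded, also $\xi_i\to0$.

For large $k$ we have $u_i=-Kp_i$. The variables $\tilde x,\chi,\eta$ and the stored commands then obey an autonomous linear time-invariant recursion. A solution of such a recursion that tends to zero does so exponentially. Consequently $\Psi_i$, $\varphi_i$ and $\bar p_i$ decay exponentially, the increments of $\theta_i$ are summable, and $\theta_i$ converges.

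\textbf{Step 5: necessity.}
Take $N=1$. An uncontrollable mode in $|z|\ge1$ cannot be made to decay. A mode in $|z|>1$ diverges under bounded inputs if its initial value is large. If $(C,A)$ is not detectable, two initial states that differ by an unobservable non-decaying motion produce the same input, and they cannot both synchronize.
\end{proof}

\begin{remark}
The final $\hat\kappa_i$ need not equal $\kappa_i$, and the proof does not use this equality. Theorem~\ref{th1} asserts convergence of every trajectory of the noise-free network. It does not assert Lyapunov stability, or a transient bound that is uniform over graphs.
\end{remark}

\subsection{Unmeasured delayed input: linear protocols}

The next result explains why the preceding design is nonlinear. No restriction is placed on the order, the period or the message dimension.

\begin{theorem}\label{th2}
Let $\bar\kappa\ge1$, and suppose that $A$ has an eigenvalue $z_0\ne1$ with $|z_0|=1$. Then no time-invariant or periodic linear protocol \eqref{lin} with $B_c=0$ solves Problem~\ref{prob}.
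\end{theorem}

We need two lemmas. The second is a standard boundary argument of Julia--Carath\'eodory type.

\begin{lemma}[\cite{bw,rs}]\label{ljsr}
Suppose that all finite products from a bounded set of complex square matrices have spectral radius at most one. Then for every $\eps>0$ there is a vector norm in which each matrix of the set has induced norm at most $1+\eps$.
\end{lemma}

\begin{lemma}\label{ljul}
Let $W(s)$ be a square rational matrix with no pole at $0$ and with $\det(I-W)\not\equiv0$. Suppose $\rho(W(s))\le1$ for all small $s$ with $\re s>0$. Then each eigenvalue of $W(s)$ that tends to $1$ as $s\to0$ has the form $1-cs+o(s)$ with $c>0$. In particular, the order of the zero of $\det(I-W)$ at $0$ equals the algebraic multiplicity of the eigenvalue $1$ of $W(0)$.
\end{lemma}

\begin{proof}
Such an eigenvalue has a Puiseux expansion $1-cs^a(1+o(1))$ with $c\ne0$ and rational $a>0$. Every determination of $s^a$ occurs in an eigenvalue. Hence $\re(cs^a)\ge0$ for $|\arg s|<\pi/2$ and all determinations. If $a$ is not an integer, the determinations sum to zero. Then $cs^a$ is imaginary for all these $s$, which is impossible. So $a$ is an integer, and the inequality forces $a=1$ and $c>0$.
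\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Suppose a protocol of period $h\ge1$ solves the problem. We use only the delays $0$ and $1$. Stability on long rings will force the slow dynamics of these two types of agent to be positive definite in a common inner product, although in one direction they differ by the factor $z_0$.

\textbf{Step 1: lifting.}
Group all signals into blocks of $h$ samples \cite{kpt}. The protocol becomes time-invariant, and we delete its modes that are unobservable from $(u_i,\xi_i)$. In any admissible network its inputs and outputs tend to zero, so its remaining state does too. Every lifted closed loop is therefore Schur stable.

For an agent with delay $\kappa\in\{0,1\}$ in series with its protocol, let $G_\kappa(z)$ be the lifted transfer matrix from $(\bar\zeta_i,\hat\zeta_i)$ to $-Y_i$, where $Y_i=(C\tilde x_i,\xi_i)$. It is square, and $G_\kappa(\infty)$ is strictly block lower triangular. Put $z_*=z_0^h$. The delay adds only zero eigenvalues, so $z_*$ has the same algebraic multiplicity $d\ge1$ in the state matrices of the two series connections.

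For any realization $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ of a square transfer matrix $G$,
\begin{equation}\label{det}
\det(zI-\mathcal A)\det(I+\tau G(z))=
\det\begin{pmatrix}zI-\mathcal A&\mathcal B\\-\tau\mathcal C&I+\tau\mathcal D\end{pmatrix}
\end{equation}
is a polynomial in $(z,\tau)$. The pole order at $z_*$ of each coefficient of $\det(I+\tau G)$ is thus at most the multiplicity of $z_*$ in $\mathcal A$.

Delaying the input has the same effect on the transfer matrix as replacing $C\tilde x(k)$ by $y^-(k)=C\tilde x(k-1)$. So all linear combinations of $G_0$ and $G_1$ can be realized with the one state $(x_c,\tilde x,y^-)$, for which $z_*$ has multiplicity $d$. If $Ax_0=z_0x_0$ with $x_0\ne0$, then $(0,x_0,z_0^{-1}Cx_0)$ is an eigenvector for $z_*$. It is unobservable in $G_1-z_0^{-1}G_0$, which therefore has a complex realization with multiplicity $d-1$. With
\[
H_\kappa(s)=s\,G_\kappa(z_*(1+s)),
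\]
we conclude:
\begin{enumerate}
\item[(a)] As $s\to0$, the coefficient of $\tau^l$ in $\det(I+\tau(H_0+H_1))$ tends to zero for $l>d$. The coefficient of $\tau^l$ in $\det(I+\tau(H_1-z_0^{-1}H_0))$ tends to zero for $l\ge d$.
\end{enumerate}

\textbf{Step 2: rings.}
Take one root agent without in-neighbors, whose error, delay line and protocol state are zero. Attach a ring of at least two further agents. Given $\lambda_i,\beta\in(0,1)$, let agent $i$ of the ring have in-degree $2\lambda_i/(1-\lambda_i)$. A fraction $\beta$ of this weight comes from its predecessor and the rest comes from the root. The agent then receives $\lambda_i(Y_i-\beta Y_{i-1})$, so
\[
Y_i=\beta\,T_{\kappa_i}(z,\lambda_i)Y_{i-1},\qquad
T_\kappa(z,\lambda)=(I+\lambda G_\kappa(z))^{-1}\lambda G_\kappa(z).
\]
The graph with $\beta=0$ is also admissible. In that graph, \eqref{det} with $G=G_\kappa$ and $\tau=\lambda$ is the characteristic polynomial of one agent's closed loop. Hence $T_\kappa(\cdot,\lambda)$ has no pole in $|z|\ge1$, and $\det(I-T_\kappa)=1/\det(I+\lambda G_\kappa)$ has a zero of order exactly $d$ at $z_*$. We claim:
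\begin{enumerate}
\item[(b)] For $|z|>1$, every product $W(z)=T_{\kappa_l}(z,\lambda_l)\cdots T_{\kappa_1}(z,\lambda_1)$ has $\rho(W(z))\le1$.
\end{enumerate}
Otherwise $\det(I-\tau W(z))=0$ for some $|z|>1$ and $0<|\tau|<1$. This determinant equals $1$ at $z=\infty$. By Hurwitz's theorem, a zero in $|z|>1$ therefore persists under small changes of $\tau$. We may thus assume $\tau^\nu\in(0,1)$ for some integer $\nu\ge2$. Repeat the $l$ agents $\nu$ times around a ring with $\beta=|\tau|^{1/l}$. The loop matrix $(\tau W(z))^\nu$ has the eigenvalue $1$, which gives a nonzero solution proportional to $z^k$. This contradicts stability and proves (b).

Apply Lemma~\ref{ljul} to $T_\kappa(z_*(1+s),\frac12)$. Since $H_\kappa=2s((I-T_\kappa)^{-1}-I)$ for this value of $\lambda$, we obtain:
\begin{enumerate}
\item[(c)] As $s\to0$, exactly $d$ eigenvalues of $H_\kappa(s)$ have positive limits, and the others tend to zero.
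\end{enumerate}

\textbf{Step 3: passing to the limit.}
Note that
\begin{equation}\label{scale}
T_\kappa(z_*(1+s),\lambda)=H_\kappa(s)\big(\tfrac s\lambda I+H_\kappa(s)\big)^{-1}.
\end{equation}
For $s=\jj\eps$ with $\eps>0$ small, the point $z_*(1+s)$ lies outside the unit disc and is not a pole of $G_0$ or $G_1$. The matrices \eqref{scale} with $\kappa\in\{0,1\}$ and $0<\lambda\le\frac12$ thus form a bounded set. By (b) and Lemma~\ref{ljsr}, they have norm at most $1+\eps$ in some norm $|\cdot|_\eps$. By Auerbach's lemma, there are coordinates, depending on $\eps$, in which $\|\cdot\|_\infty\le|\cdot|_\eps\le\|\cdot\|_1$. We write the matrices in these coordinates.

Taking $\lambda=\eps$ shows that $(\jj I+H_\kappa(\jj\eps))^{-1}$ is bounded as $\eps\to0$. By (c), its determinant stays away from zero. Hence $H_\kappa(\jj\eps)$ is bounded. By the Arzel\`a--Ascoli theorem, along some sequence $\eps\to0$ the norms converge to a norm $|\cdot|$ and $H_\kappa(\jj\eps)\to R_\kappa$ for $\kappa=0,1$. Each $R_\kappa$ has $d$ positive eigenvalues, and its other eigenvalues are zero.

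Put $Q_\kappa(\sigma)=R_\kappa(\sigma I+R_\kappa)^{-1}$. Taking $\lambda=\eps/t$ in \eqref{scale} shows that
\begin{equation}\label{contr}
Q_\kappa(\jj t)\ \text{is a contraction in $|\cdot|$ for every } t>0 .
\end{equation}
Boundedness as $t\to0$ excludes nontrivial Jordan blocks of $R_\kappa$ at zero. So $Q_\kappa$ is analytic at $0$, and $P_\kappa=Q_\kappa(0)$ is a contractive projection along $\ker R_\kappa$ onto the $d$-dimensional range $\mathcal V_\kappa$ of $R_\kappa$.

\textbf{Step 4: identifying the two ranges.}
Fix $\sigma$ with $\re\sigma>0$. The coefficients of the characteristic polynomial of
\[
H_0(s)(\sigma I+H_0(s))^{-1}H_1(s)(\sigma I+H_1(s))^{-1}
\]
are rational in $s$ and independent of coordinates. Along our sequence they converge to those of $Q_0(\sigma)Q_1(\sigma)$. Being rational, they have the same limits however $s$ tends to $0$. Taking $s=\lambda\sigma$ with $\lambda\downarrow0$ and using (b) gives $\rho(Q_0(\sigma)Q_1(\sigma))\le1$. Moreover,
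\[
I-Q_0Q_1=(I+R_0/\sigma)^{-1}\big(I+(R_0+R_1)/\sigma\big)(I+R_1/\sigma)^{-1}.
\]
At $\sigma=0$, the determinant of each outer factor has a zero of order $d$. By (a), the determinant of the middle factor has a pole of order at most $d$. Lemma~\ref{ljul} shows that $P_0P_1$ has the eigenvalue $1$ with multiplicity at least $d$.

The range of $P_0P_1$ lies in $\mathcal V_0$, so its restriction to $\mathcal V_0$ has only the eigenvalue $1$. This restriction is a contraction, and hence is the identity. Thus $P_1:\mathcal V_0\to\mathcal V_1$ and $P_0:\mathcal V_1\to\mathcal V_0$ are mutually inverse.

Let $\hat R_\kappa=P_0R_\kappa|_{\mathcal V_0}$. It is similar to $R_\kappa|_{\mathcal V_\kappa}$, so its eigenvalues are positive. For all $\kappa,\kappa'\in\{0,1\}$,
\[
R_\kappa=(P_\kappa|_{\mathcal V_0})\,\hat R_\kappa\,(P_0P_\kappa),\qquad
(P_0P_\kappa)(P_{\kappa'}|_{\mathcal V_0})=I .
\]
Every nonempty product of $R_0,R_1$ therefore has the same trace as the corresponding product of $\hat R_0,\hat R_1$. It follows that $R_1-z_0^{-1}R_0$ and $\hat R_1-z_0^{-1}\hat R_0$ have the same nonzero eigenvalues, with multiplicities. By (a) there are fewer than $d$ of these, so
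\begin{equation}\label{phase}
\hat R_0x=z_0\hat R_1x\quad\text{for some nonzero }x\in\mathcal V_0 .
\end{equation}

\textbf{Step 5: the contradiction.}
By \eqref{contr}, $(I+\jj t\hat R_\kappa^{-1})^{-1}=P_0Q_\kappa(\jj t)|_{\mathcal V_0}$ is a contraction for $t>0$. Hence so is
\[
\exp(-\jj t\hat R_\kappa^{-1})=\lim_{l\to\infty}\big(I+\jj t\hat R_\kappa^{-1}/l\big)^{-l}.
\]
This matrix has determinant of modulus one. It preserves volume, so it maps the unit ball of $\mathcal V_0$ onto itself and is an isometry. The isometries of $\mathcal V_0$ form a compact group, which by averaging preserves an inner product. In this inner product both $\hat R_0$ and $\hat R_1$ are Hermitian, and hence positive definite. Taking the inner product of \eqref{phase} with $x$ gives $z_0>0$. This contradicts $|z_0|=1$, $z_0\ne1$.
\end{proof}

\subsection{Measured delayed input: linear protocols}

We return to the protocol class of \cite{liu}. Define
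\[
g=\dim\ker(A+I),\qquad E(z)=I-K(zI-A_K)^{-1}B .
\]
Stabilizability implies $g\le m$. The design uses a matrix $S\in\mathcal R^{m\times m}$ such that
\begin{gather}
S(\infty)=I,\qquad X:=E^{-1}S\in\mathcal R^{m\times m},\label{S1}\\
\det\big(S(z)+z^{-\kappa}(I-S(z))\big)\ne0\qquad(|z|\ge1,\ \kappa=0,\dots,\bar\kappa).\label{S2}
\end{gather}
Write $I-X=C_1(zI-A_s)^{-1}B_s$ and $S-I=C_2(zI-A_s)^{-1}B_s$ with $A_s$ Schur stable. The protocol consists of \eqref{obs} with $\hat v_i=v_i$, the message $\xi_i=(\chi_i,\eta_i)$, and
\begin{equation}\label{ltic}
x_{s,i}^+=A_sx_{s,i}+B_sw_i,\qquad w_i=v_i+K\chi_i+C_1x_{s,i},\qquad u_i=C_2x_{s,i}.
\end{equation}

\begin{theorem}\label{th3}
Consider agents \eqref{agent} satisfying Assumption~\ref{ass}, and let $\bar\kappa\ge1$. A time-invariant linear protocol \eqref{lin} that solves Problem~\ref{prob} exists if and only if
\begin{equation}\label{parity}
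g<m\quad\text{or}\quad m\text{ is even}.
\end{equation}
In that case, the protocol \eqref{obs}, \eqref{ltic} is a solution.
\end{theorem}

Sufficiency rests on the next lemma. Treating robust stabilization as interpolation by a sensitivity function that avoids a forbidden set follows Khargonekar and Tannenbaum \cite{kt}. For integer delays, the forbidden set at each undamped frequency is finite, and we pass through one of its gaps.

\begin{lemma}\label{lS}
Under Assumption~\ref{ass} and \eqref{parity}, there is an $S\in\mathcal R^{m\times m}$ satisfying \eqref{S1} and \eqref{S2}.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of eigenvalues of $A$ on the unit circle. Since $\mathcal R$ is a principal ideal domain \cite{vid}, there is a Smith form $E=U\diag\{\sigma_1,\dots,\sigma_m\}U'$, with $U,U'$ invertible over $\mathcal R$ and $\sigma_1$ dividing every $\sigma_l$. We have $\det E=\det(zI-A)/\det(zI-A_K)$. So the zeros of each $\sigma_l$ in $\{|z|\ge1\}\cup\{\infty\}$ lie in $\Lambda$ and have order at most $n$. Also $\ker E(-1)\subseteq K\ker(A+I)$. If $m$ is odd, \eqref{parity} therefore gives $E(-1)\ne0$, and so $\sigma_1(-1)\ne0$.

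For $z_0\in\Lambda$ and a parameter $\vartheta>0$, put
\[
\Gamma_{z_0}(\beta)=\beta I+\vartheta\beta(1-\beta)J_{z_0}.
\]
Here $J_1=0$, and $J_{z_0}=\pm\jj I$ for nonreal $z_0$, with the sign of its imaginary part. If $m$ is even, $J_{-1}$ is a real matrix with square $-I$. If $m$ is odd, we construct $\Gamma_{-1}$ in this way in dimension $m-1$ and add a leading diagonal entry equal to $1$.

For $|\delta|=1$, the matrix $\Gamma+\delta(I-\Gamma)$ is singular only if $\delta\ne1$ and $\Gamma$ has the eigenvalue $\delta/(\delta-1)$, whose real part is $1/2$. For $z_0\ne1$ and $\beta\in[0,1]$, the only possible eigenvalues of $\Gamma_{z_0}(\beta)$ with this real part are $\frac12\pm\jj\frac\vartheta4$. By avoiding finitely many values of $\vartheta$, we thus make $\Gamma_{z_0}(\beta)+z_0^{-\kappa}(I-\Gamma_{z_0}(\beta))$ invertible for all $z_0\in\Lambda$, $\beta\in[0,1]$ and $\kappa\le\bar\kappa$.

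By compactness there is $\varrho>0$ such that $Z+z^{-\kappa}(I-Z)$ is invertible whenever $\kappa\le\bar\kappa$, $|z-z_0|\le\varrho$, and $Z$ is within $\varrho$ of the arc $\Gamma_{z_0}([0,1])$. We take $\varrho$ so small that the discs $|z-z_0|\le\varrho$ are disjoint.

For an integer $\nu\ge1$ and $\eps\in(0,1]$, define
\[
h_{z_0}(z)=\frac1\nu\sum_{l=1}^\nu\frac{\eps_l}{s+\eps_l},\qquad s=\frac z{z_0}-1,\qquad \eps_l=2^{-l}\eps .
\]
For $|z|\ge1$ we have $|s+\eps_l|\ge\eps_l$, and hence also $|s+\eps_l|\ge|s|/2$. A term with $\eps_l<|s|$ is within $2\eps_l/|s|$ of $0$. A term with $\eps_l\ge|s|$ is within $|s|/\eps_l$ of $1$. Summing geometric series gives
\begin{equation}\label{thin}
\operatorname{dist}\big(h_{z_0}(z),[0,1]\big)\le\frac6\nu,\qquad
|h_{z_0}(z)|\le\frac{2\eps}{|z-z_0|}\qquad(|z|\ge1).
\end{equation}
Put
\[
S_{z_0}=\Gamma_{z_0}\big((1-h_{z_0})^n\big),\qquad
\tilde S=\prod_{z_0\in\Lambda}S_{z_0},\qquad S=U\tilde SU^{-1}.
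\]
At most one factor is not scalar, and the nonreal factors come in conjugate pairs. So $\tilde S\in\mathcal R^{m\times m}$, and $\tilde S(\infty)=I$. Since $h_{z_0}(z_0)=1$, each row of $\tilde S$ vanishes to order at least $n$ on $\Lambda$. The only exception is the first row at $-1$ when $m$ is odd, and there $\sigma_1(-1)\ne0$. This proves \eqref{S1}.

By \eqref{thin}, we can fix $\nu$ so that $S_{z_0}(z)$ is within $\varrho/2$ of $\Gamma_{z_0}([0,1])$ for all $|z|\ge1$ and all $\eps$. As $\eps\to0$, $S_{z_0}\to I$ uniformly on the part of $|z|\ge1$ outside the disc around $z_0$. For small $\eps$ and $|z|\ge1$, the matrix $\tilde S(z)$ is therefore within $\varrho$ of $\Gamma_{z_0}([0,1])$ in that disc, and $\|I-\tilde S(z)\|<\frac12$ outside all the discs. In both cases
\[
\tilde S+z^{-\kappa}(I-\tilde S)=I-(1-z^{-\kappa})(I-\tilde S)
\]
is invertible. Conjugating by $U$ gives \eqref{S2}.
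\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
\textbf{Step 1: sufficiency.}
Lemma~\ref{lobs} gives $\tilde x_i-\chi_i\to0$ and $\eta_i\to0$. It remains to show that the local loop formed by $\tilde x_i^+=A\tilde x_i+Bv_i$, the delay, and \eqref{ltic} with $\chi_i=\tilde x_i$ is Schur stable. Consider a solution proportional to $z^k$ with $|z|\ge1$. Its amplitudes satisfy
\[
v_i+K\tilde x_i=Xw_i,\qquad \tilde x_i=(zI-A_K)^{-1}BXw_i,\qquad u_i=(S-I)w_i .
\]
Hence $v_i=EXw_i=Sw_i$. Since also $v_i=z^{-\kappa_i}u_i$, condition \eqref{S2} gives $w_i=0$. All amplitudes then vanish.

\textbf{Step 2: necessity.}
Suppose that $g=m$ is odd and that \eqref{lin} solves the problem. For $N=1$ we have $M=\frac12$, and the protocol has state matrix $\bar A_c=A_c+\frac12D_cH_c$. Delete its modes that are unobservable from $u_1$, keeping the notation. Since $\tilde x_1,u_1\to0$, the resulting closed loop is Schur stable for $\kappa_1=0$ and for $\kappa_1=1$. Put
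\[
\phi(z,\delta)=\det\begin{pmatrix}zI-A&-\delta BF_c\\-\frac12C_cC&zI-\bar A_c-\delta B_cF_c\end{pmatrix}.
\]
Neither $\phi(z,1)$ nor $\phi(z,z^{-1})$ vanishes for real $z\le-1$, and their ratio tends to $1$ as $z\to-\infty$. Thus $\phi(-1,1)\phi(-1,-1)>0$.

The polynomial $\phi(-1,\delta)$ has degree at most $m$, because $\delta$ multiplies a matrix of rank at most $m$. It is divisible by $\delta^g$, because $g$ independent combinations of the first $n$ rows are multiples of $\delta$. So $\phi(-1,\delta)=c\delta^m$ with $c$ real. Then $\phi(-1,1)\phi(-1,-1)=-c^2\le0$, a contradiction.
\end{proof}

\begin{remark}
If $g=m$, stabilizability makes $B$ injective, so $\tilde x_1\to0$ already implies $u_1\to0$. Step~2 uses nothing else. Condition \eqref{parity} is therefore also exact for the formulation of \cite{liu}, which requires only $\tilde x_i\to0$.
\end{remark}

\section{Implementation and Examples}

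\subsection{Implementation}

The adaptive protocol has $(n+m+1)\bar\kappa+5n+2$ states and sends $2n+q$ numbers per step. Its gains $K$, $F$ and the map $f$ do not depend on $\bar\kappa$, and its step size $\gamma$ is explicit. The weights of Lemma~\ref{lweight} are used only in the analysis. Because Theorem~\ref{th1} holds for all initial conditions, it remains valid if the graph and the delays change finitely many times.

For the linear protocol \eqref{ltic}, one chooses $\vartheta$, $\nu$ and $\eps$ in that order, as in Lemma~\ref{lS}. This protocol can have high order and slow poles, and we have not optimized either.

\subsection{Examples}

\begin{enumerate}
\item The example of \cite{liu} has
\[
A=\begin{pmatrix}1/2&1&1\\0&\sqrt3/2&-1/2\\0&1/2&\sqrt3/2\end{pmatrix},\quad
B=\begin{pmatrix}1\\1\\0\end{pmatrix},\quad C=\begin{pmatrix}1&0&0\end{pmatrix}.
\]
Here $\omega_{\max}=\pi/6$, so \eqref{old} allows only $\bar\kappa\le2$. Since $g=0$, Theorem~\ref{th3} gives a linear protocol for every $\bar\kappa$. The excluded values of $\vartheta$ are the finite values of $2|\cot(\kappa\pi/12)|$, so $\vartheta=3/2$ always works. If the delayed input is not measured, Theorem~\ref{th2} rules out linear periodic protocols already for $\bar\kappa=1$. Theorem~\ref{th1} still applies and gives a protocol of order $5\bar\kappa+17$.

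\item Let $A=-1$ and $B=C=1$. Condition \eqref{old} allows no delay. By Theorem~\ref{th3}, no time-invariant linear protocol handles $\bar\kappa=1$, even with the delayed input measured. Theorem~\ref{th1} handles every $\bar\kappa$ without that measurement, using
\[
K=F=-1,\qquad f(p)=\operatorname{sgn}(p)\min\{|p|,\bar u/2\},\qquad
\gamma=\frac1{1+(\bar\kappa+1)\bar u^2}.
\]
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{art} Z.~Artstein. Linear systems with delayed controls: a reduction. \emph{IEEE Trans. Automat. Control}, 27, 1982.

\bibitem{barkai} G.~Barkai and I.-C. Mor\u{a}rescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

\bibitem{bw} M.A. Berger and Y.~Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.}, 166, 1992.

\bibitem{fu} M.~Fu and B.R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automat. Control}, 31, 1986.

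\bibitem{gm} D.L. Gaudette and D.E. Miller. When is the achievable discrete-time delay margin nonzero? \emph{IEEE Trans. Automat. Control}, 56, 2011.

\bibitem{grc} G.C. Goodwin, P.J. Ramadge and P.E. Caines. Discrete-time multivariable adaptive control. \emph{IEEE Trans. Automat. Control}, 25, 1980.

\bibitem{kpt} P.P. Khargonekar, K.~Poolla and A.~Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. \emph{IEEE Trans. Automat. Control}, 30, 1985.

\bibitem{kt} P.P. Khargonekar and A.~Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. \emph{IEEE Trans. Automat. Control}, 30, 1985.

\bibitem{book} Z.~Liu, D.~Nojavanzadeh and A.~Saberi. \emph{Cooperative Control of Multi-agent Systems: A Scale-Free Protocol Design}. Springer, Cham, 2022.

\bibitem{liu} Z.~Liu, D.~Nojavanzadeh, D.~Saberi, A.~Saberi and A.A. Stoorvogel. Regulated state synchronization for discrete-time homogeneous networks of non-introspective agents in presence of unknown non-uniform input delays: a scale-free protocol design. arXiv:2002.06577, 2020.

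\bibitem{liuj} Z.~Liu, D.~Nojavanzadeh, D.~Saberi, A.~Saberi and A.A. Stoorvogel. Scale-free protocol design for regulated state synchronization of homogeneous multi-agent systems with unknown and non-uniform input delays. \emph{Systems \& Control Letters}, 152:104927, 2021.

\bibitem{mart} B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems \& Control Letters}, 6, 1985.

\bibitem{mm} R.H. Middleton and D.E. Miller. On the achievable delay margin using LTI control for unstable plants. \emph{IEEE Trans. Automat. Control}, 52(7):1194--1207, 2007.

\bibitem{md} D.E. Miller and D.E. Davison. Stabilization in the presence of an uncertain arbitrarily large delay. \emph{IEEE Trans. Automat. Control}, 50, 2005.

\bibitem{noj} D.~Nojavanzadeh, Z.~Liu, A.~Saberi and A.A. Stoorvogel. Scale-free protocol design for output synchronization of heterogeneous multi-agent subject to unknown, non-uniform and arbitrarily large input delays. arXiv:2004.13014, 2020.

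\bibitem{rs} G.-C. Rota and W.G. Strang. A note on the joint spectral radius. \emph{Indag. Math.}, 22, 1960.

\bibitem{vid} M.~Vidyasagar. \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\bibitem{yss} Y.~Yang, E.D. Sontag and H.J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. \emph{Systems \& Control Letters}, 30, 1997.

\bibitem{zhang} M.~Zhang, A.~Saberi and A.A. Stoorvogel. Synchronization in a network of identical continuous- or discrete-time agents with unknown nonuniform constant input delay. \emph{Int. J. Robust Nonlinear Control}, 28, 2018.

\end{thebibliography}

\end{document}
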